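\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cW}{\mathcal W}
\newcommand{\rate}{\mathfrak r_{L,H}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\sgn}{sgn}

\title{Universal Scaling Limits in Transformers\\ Trained with Discontinuous Optimisers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Existing proofs of the large-depth limit of trained transformers need an update rule that is Lipschitz in the gradients. This excludes signSGD, Lion, Muon with exact orthogonalisation and quantised updates, and the bounds for AdamW diverge as its stabiliser $\varepsilon$ tends to zero. We show that the optimiser need not even be continuous. Suppose that the training data have a bounded density, or that the data are arbitrary and one small random vector, shared by all heads, is added to the gradients at each step. Then, over any fixed number of steps, a transformer with $L$ layers and $H$ heads converges to a forward--backward mean ODE for \emph{every} locally bounded Borel optimiser that acts head by head. The convergence is uniform over bounded test inputs of all lengths. If the optimiser is semi-algebraic, or more generally tame, the expected error is $\mathcal O(L^{-1}+(LH)^{-1/2})$. This rate is optimal, applies to all the methods above, and is uniform in $\varepsilon\ge0$ for AdamW. The noise hypothesis cannot be dropped. On a one-hot input, AdamW with $\varepsilon=\mathcal O((LH)^{-1/2})$ has a random limit, which for $\varepsilon=0$ follows the arcsine law.
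\end{abstract}

\section{Introduction}
Infinite-size limits help to explain why a training recipe that works for a small transformer continues to work for a large one. To serve this purpose, a limit must be proved for the optimiser that is actually run. Many current optimisers are designed to discard the size of the gradient. They take a sign \cite{signsgd,lion}, a polar factor \cite{muon}, or a ratio with a running root mean square \cite{adamw}. Without a stabiliser these maps are discontinuous, whereas the proofs of depth limits known to us all use a Lipschitz estimate for the update. In particular, Gibson and Reisinger \cite{GR} prove a limit theorem for AdamW whose constant diverges as $\varepsilon\to0$, although $\varepsilon$ is meant to be negligible.

This paper removes the continuity requirement. The main results are Theorem \ref{thm:borel}, which gives the limit for every measurable update rule, and Theorem \ref{thm:tame}, which gives the optimal rate for every rule built from elementary operations and comparisons. Neither follows from averaging over heads. All heads see the same batch, so a small error can reverse all of their updates at once.

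\subsection{Setup}
For sequences $\bm x,\bm a\in(\R^d)^n$ of $n$ tokens, we use the pairing and dual norms
\[
\langle\bm a,\bm x\rangle=\frac1n\sum_{i=1}^n a^i\cdot x^i,\qquad \|\bm x\|_\infty=\max_i|x^i|,\qquad \|\bm a\|_1=\frac1n\sum_{i=1}^n|a^i|.
\]
An attention head has parameters $\theta=(Q,K,V,O)\in(\R^{k\times d})^4\cong\R^p$ and computes
\begin{equation}\label{eq:head}
F(\bm x,\theta)^i=O^TV\,\frac{\sum_{j\in S_i}\exp(\beta\,Qx^i\cdot Kx^j)\,x^j}{\sum_{j\in S_i}\exp(\beta\,Qx^i\cdot Kx^j)},
\end{equation}
where $S_i=\{1,\dots,n\}$ without a mask and $S_i=\{1,\dots,i\}$ with a causal mask. With the scaling of \cite{chizat,GR}, the transformer maps an input $\bm y$ to $\bm x_L$, where
\begin{equation}\label{eq:forward}
\bm x_0=\bm y,\qquad \bm x_{r+1}=\bm x_r+\frac1{LH}\sum_{h=1}^HF(\bm x_r,\theta_r^h),\qquad 0\le r<L.
\end{equation}
We write $\rate=L^{-1}+(LH)^{-1/2}$.

\subsection{Related Work}
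The joint depth and width limit of trained ResNets was quantified in \cite{ding} and extended to transformers in \cite{gao}. Chizat \cite{chizat} showed that depth alone produces the mean ODE, with rate $\rate$ for gradient descent on a finite training set, and observed that his argument covers Lipschitz update rules. The embedding dimension is also sent to infinity in \cite{CCM}. The closest work to ours is \cite{GR}, from which we take the model and the aim of convergence uniformly over inputs. For AdamW with fixed $\varepsilon>0$, it proves the $L^2$ rate $L^{-1}+L^{-1/3}H^{-1/2}$, with a constant independent of the number of tokens.

At fixed depth, Yang and Littwin \cite{YL} treat an optimiser as a function of the gradient history, as we do. Their width limits, and the input-uniform version of Altrock and Dereich \cite{AD}, require this function to be pseudo-Lipschitz. Mean-field Adam is studied with a positive stabiliser in \cite{HC}. A mean-field flow for Muon is constructed in \cite{peyre}, where convergence of the particle system is left open. The practical need to reduce $\varepsilon$ with model size is documented in \cite{everett}, and the width limit of one Adam step with $\varepsilon\ge0$ is computed for a linear network in \cite{ZB}.

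Several of our tools have a history. Independent noise on each particle gives propagation of chaos for measurable interactions \cite{lacker}, but our noise is common to all particles. Bounds on densities replace Lipschitz continuity in the theory of rough ODEs \cite{DL}, in mean-field limits with sharp interaction regions \cite{CCHS}, and in smoothed online learning of piecewise continuous functions \cite{BDV,BRS}. Tame geometry is widely used in non-smooth optimisation \cite{DDKL}. The tube estimate that we need goes back to Vitushkin; see \cite{YC}. Measuring empirical fluctuations in a negative Sobolev space is also classical \cite{FM}.

\subsection{Our Contributions}
\begin{itemize}
\item Under a density assumption on the training noise, the mean ODE is the large-depth limit for every Borel optimiser acting head by head (Theorem \ref{thm:borel}).
\item For tame optimisers the expected error is $\mathcal O(\rate)$, and convergence holds for Lebesgue-almost every training sequence (Theorem \ref{thm:tame}). The rate is sharp for every moment of order at least one (Proposition \ref{prop:lower}). It follows that the $L^2$ bound of \cite{GR} cannot hold uniformly in $\varepsilon$.
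\item For AdamW, the noise level can take the place of $\varepsilon$ in a bound that depends on the training length only through the sum of the step sizes. Without any noise, convergence is still uniform in $\varepsilon$ if the first gradient is non-degenerate (Theorem \ref{thm:adam}).
\item When these conditions fail, AdamW can have a random limit driven by a Brownian motion in depth. In our example, the transition occurs at $\varepsilon\asymp(LH)^{-1/2}$ (Theorem \ref{thm:arcsine}).
\end{itemize}
Background and all proofs are in the appendices.

\section{Regular Blocks and Tame Optimisers}
Our convergence theorems use only the following properties of \eqref{eq:head}.

\begin{definition}
A family of maps $F:(\R^d)^n\times\R^p\to(\R^d)^n$, $n\ge1$, is a \emph{regular block} if for every $R$ there are $C_R,\varrho_R>0$, independent of $n$, such that:
\begin{enumerate}
\item[(i)] $\|F(\bm x,\theta)\|_\infty\le C_R(1+\|\bm x\|_\infty)$ for all $\bm x$ and all $|\theta|\le R$;
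\item[(ii)] $F$ has a holomorphic extension, bounded by $C_R$, to the complex $\varrho_R$-neighbourhood of the real ball of radius $R$. Here the domain has the norm $\max(\|\bm x\|_\infty,|\theta|)$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:regular}
The attention head \eqref{eq:head} is regular. Each derivative of a regular block is bounded on balls, as a multilinear map, uniformly in $n$.
\end{lemma}

Tokenwise real-analytic maps satisfying (i) are regular, as are sums and compositions of regular blocks. Thus GELU perceptrons and RMS normalisation with a positive offset may be included. From now on $F$ is any regular block, and we continue to call each summand in \eqref{eq:forward} a head.

\begin{definition}\label{def:opt}
Fix a horizon $T$ and a Borel set $\cW\subseteq\R^q$ of labels. An \emph{optimiser} is a family of Borel maps
\[
A_\tau:\cW\times(\R^p)^\tau\to\R^p,\qquad 0\le\tau\le T,
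\]
each bounded on $\cW\times S^\tau$ for every bounded $S\subset\R^p$. A head with label $w$ and past gradients $g_0,\dots,g_{\tau-1}$ has parameters $A_\tau(w,g_0,\dots,g_{\tau-1})$. The optimiser is \emph{tame} if the graphs of the $A_\tau$ are definable in the o-minimal structure $\R_{\mathrm{an,exp}}$ (see Appendix \ref{app:background}).
\end{definition}

The label stores the initial parameters, any random seeds, and any hyperparameters over which we want uniformity. A rule built from finitely many arithmetic operations, roots, exponentials, comparisons and polar decompositions is tame. Examples are SGD, signSGD, Lion, exact Muon, top-$k$ sparsification, and deterministic or stochastic rounding to a finite number format.

Our main example is AdamW. Fix $0<\beta_1\le\beta_2<1$ and $\lambda>0$. Coordinatewise, with $0/0=0$,
\begin{equation}\label{eq:adamw}
\begin{gathered}
\theta_{\tau+1}=(1-\eta_\tau\lambda)\theta_\tau-\eta_\tau U_\tau,\qquad U_\tau=\frac{\hat m_\tau}{\sqrt{\hat v_\tau}+\varepsilon},\\
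\hat m_\tau=\frac{1-\beta_1}{1-\beta_1^{\tau+1}}\sum_{j=0}^\tau\beta_1^{\tau-j}g_j,\qquad
\hat v_\tau=\frac{1-\beta_2}{1-\beta_2^{\tau+1}}\sum_{j=0}^\tau\beta_2^{\tau-j}g_j^2 .
\end{gathered}
\end{equation}
The update $U_\tau$ is bounded independently of $\varepsilon$; see \eqref{eq:U}. With the label
\[
w=(\theta_0,\varepsilon,\eta_0,\dots,\eta_{T-1})\in[-1/\lambda,1/\lambda]^p\times[0,\infty)\times[0,1/\lambda]^T,
\]
the whole family \eqref{eq:adamw} is therefore a single tame optimiser.

\begin{remark}
If the number of attention heads per layer is fixed, an entire layer is one regular block, and we may take $H=1$. Definition \ref{def:opt} then includes rules that couple all the weights of a layer, such as Muon applied to the concatenated matrices.
\end{remark}

A tame map may jump, and its derivative may be unbounded. Nevertheless, it is Lipschitz on average. For a compact cube $\cQ\subset\R^m$ and a map $f$ on $P\times\cQ$, set
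\[
\osc_\delta f(\sigma,z)=\sup\{|f(\sigma,z')-f(\sigma,z)|:z'\in\cQ,\ |z'-z|\le\delta\}.
\]

\begin{lemma}\label{lem:osc}
If $f:P\times\cQ\to\R^p$ is bounded and tame, there is $C$ such that
\[
\int_\cQ\osc_\delta f(\sigma,z)\,dz\le C\delta\qquad\text{for all }\sigma\in P,\ \delta\ge0.
\]
\end{lemma}

\section{Universal Scaling Limits in Transformers}

\begin{assumption}[Initialisation]\label{as:init}
The labels $w_r^h$, $0\le r<L$, $1\le h\le H$, are i.i.d.\ with a law $\pi$ on $\cW$.
\end{assumption}

\subsection{The Adjoint Variable}
\begin{assumption}[Loss]\label{as:loss}
The loss of an output $\bm x$ with target $\bm c$ is $\frac1n\sum_i\varphi(x^i)-\langle\bm c,\bm x\rangle$, where $\varphi:\R^d\to\R$ has a locally Lipschitz gradient.
\end{assumption}
Up to terms independent of $\bm x$, this includes the squared loss and the cross-entropy of a fixed linear read-out. Let $\mathcal K(\bm x,\bm a,\theta)=\partial_{\bm x}F(\bm x,\theta)^T\bm a$. Backpropagation computes
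\begin{equation}\label{eq:backward}
\bm a_L=\nabla\varphi(\bm x_L)-\bm c,\qquad \bm a_r=\bm a_{r+1}+\frac1{LH}\sum_{h=1}^H\mathcal K(\bm x_r,\bm a_{r+1},\theta_r^h),
\end{equation}
where $\nabla\varphi$ acts on each token.

\subsection{Continuous Time Models}
A second subscript $\tau$ denotes the training step. For $t\in[0,1)$ and $r=\lfloor Lt\rfloor$, set
\[
\bar X_{t,\tau}=\bm x_{r,\tau},\qquad \bar a_{t,\tau}=\bm a_{r+1,\tau},\qquad \bar\nu_{t,\tau}=\frac1H\sum_{h=1}^H\delta_{\theta^h_{r,\tau}},
\]
and let $(\bar X_{1,\tau},\bar a_{1,\tau})=(\bm x_{L,\tau},\bm a_{L,\tau})$. Given parameter laws $\nu_{t,\tau}$, the mean ODE is
\begin{equation}\label{eq:ode}
\begin{aligned}
\dot X_{t,\tau}&=\int F(X_{t,\tau},\theta)\,d\nu_{t,\tau}(\theta),& X_{0,\tau}&=\bm y,\\
\dot a_{t,\tau}&=-\int\mathcal K(X_{t,\tau},a_{t,\tau},\theta)\,d\nu_{t,\tau}(\theta),\qquad& a_{1,\tau}&=\nabla\varphi(X_{1,\tau})-\bm c .
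\end{aligned}
\end{equation}
These equations are understood in integral form, because $t\mapsto\nu_{t,\tau}$ will only be measurable.

\subsection{Parameter Updates}
\begin{assumption}[Data]\label{as:data}
Step $\tau$ uses a batch $\xi_\tau=(\bm y^b_\tau,\bm c^b_\tau)_{b=1}^B$ of sequences of length $N$, and a vector $\zeta_\tau\in\R^p$, possibly zero, that we call the dither. All tokens, targets and dithers have norm at most $R_0$. The sequence $(\xi_\tau,\zeta_\tau)_{\tau<T}$ does not depend on $L,H$ and is independent of the labels.
\end{assumption}

Let $\bar Z_{t,\tau}$ and $Z_{t,\tau}$, in $\R^{2BNd}$, list the pairs $(\bar X_{t,\tau},\bar a_{t,\tau})$ and $(X_{t,\tau},a_{t,\tau})$ for the examples in $\xi_\tau$. For $Z=(\bm x^b,\bm a^b)_{b=1}^B$, define
\[
G(\theta,Z)=\frac1B\sum_{b=1}^B\nabla_\theta\langle\bm a^b,F(\bm x^b,\theta)\rangle .
\]
Then $G(\theta^h_{r,\tau},\bar Z_{r/L,\tau})$ is $LH$ times the gradient of the batch loss with respect to $\theta^h_{r,\tau}$. The transformer is trained by
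\begin{equation}\label{eq:train}
\theta^h_{r,\tau}=A_\tau\big(w_r^h,(\bar g^h_{r,j})_{j<\tau}\big),\qquad \bar g^h_{r,\tau}=G(\theta^h_{r,\tau},\bar Z_{r/L,\tau})+\zeta_\tau .
\end{equation}
The mean ODE is trained by the same rule. We set $\nu_{t,\tau}=(\Phi_{t,\tau})_\#\pi$, where
\begin{equation}\label{eq:trainlimit}
\Phi_{t,\tau}(w)=A_\tau\big(w,(g_{t,j}(w))_{j<\tau}\big),\qquad g_{t,\tau}(w)=G(\Phi_{t,\tau}(w),Z_{t,\tau})+\zeta_\tau .
\end{equation}
Lemma \ref{lem:bounds} shows that this recursion is well posed. Let $\cF_\tau$ be the $\sigma$-algebra generated by all labels and by $(\xi_j,\zeta_j)_{j<\tau}$.

\begin{assumption}[Noise]\label{as:noise}
For some $\rho<\infty$, one of the following holds.
\begin{enumerate}
\item[(a)] For every $\tau$, $\zeta_\tau=0$ and the law of $\xi_\tau$ given $\cF_\tau$ has a density on $\R^{2BNd}$ bounded by $\rho$.
\item[(b)] For every $\tau$, the law of $\zeta_\tau$ given $\cF_\tau$ and $\xi_\tau$ has a density on $\R^p$ bounded by $\rho$.
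\end{enumerate}
\end{assumption}
Case (a) leaves the algorithm unchanged. It holds for i.i.d.\ examples whose inputs and targets have a bounded joint density. Case (b) allows discrete tokens, repeated examples and full-batch training. The dither may be arbitrarily small, and one draw per step serves the whole network.

\subsection{Main Results}
We measure the error over test inputs of every length:
\[
\cE_\tau=\sup_{n\ge1}\ \sup_{\substack{\bm y,\bm c\in(\R^d)^n\\ \|\bm y\|_\infty,\|\bm c\|_\infty\le R_0}}\ \sup_{t\in[0,1]}\Big(\|\bar X_{t,\tau}-X_{t,\tau}\|_\infty+\|\bar a_{t,\tau}-a_{t,\tau}\|_1\Big).
\]
The error in the parameters is
\[
\Delta_\tau=\frac1H\sum_{h=1}^H\int_0^1e^h_{t,\tau}\,dt,\qquad e^h_{t,\tau}=\big|\theta^h_{\lfloor Lt\rfloor,\tau}-\Phi_{t,\tau}(w^h_{\lfloor Lt\rfloor})\big| .
\]
We write $\E$ for the full expectation, and $\E^1$ for the expectation over the labels with the batches and dithers fixed.

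\begin{theorem}\label{thm:borel}
Under Assumptions \ref{as:init}--\ref{as:noise}, every optimiser satisfies
\[
\lim_{L\to\infty}\ \sup_{H\ge1}\ \max_{\tau\le T}\ \E[\cE_\tau+\Delta_\tau]=0 .
\]
\end{theorem}

\begin{theorem}\label{thm:tame}
Under Assumptions \ref{as:init}--\ref{as:noise}, every tame optimiser satisfies
\[
\max_{\tau\le T}\ \E[\cE_\tau+\Delta_\tau]\le C\left(\frac1L+\frac1{\sqrt{LH}}\right)\qquad\text{for all }L,H\ge1 .
\]
The constant depends only on $F,\varphi,R_0,\rho,T$ and $(A_\tau)$, and in case (a) also on $N$ and $B$. Moreover, for almost every realisation of the batches and dithers,
\[
\lim_{L\to\infty}\ \sup_{H\ge1}\ \max_{\tau\le T}\ \E^1[\cE_\tau+\Delta_\tau]=0 .
\]
\end{theorem}

Since $C$ does not depend on $\pi$, it is uniform over the hyperparameters stored in the label. For AdamW, one constant serves all $\varepsilon\ge0$. Applying the last assertion to uniformly distributed data, with $R_0=1,2,\dots$, shows that an unmodified tame optimiser converges to its mean ODE for Lebesgue-almost every sequence of batches.

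The errors are bounded, so Theorem \ref{thm:tame} also gives $\E[\cE_\tau^s]\le C_s\rate$ for every $s\ge1$. None of these bounds can be improved.

\begin{proposition}\label{prop:lower}
There is an attention-only transformer satisfying Assumptions \ref{as:init}--\ref{as:data} and \ref{as:noise}(a), trained by AdamW with $\varepsilon=0$, and a constant $c_0>0$, such that $\mathbb P(\cE_1\ge1)\ge c_0\rate$ for all $L,H$.
\end{proposition}

For $H=1$ the mean squared error in this example has order $L^{-1/2}$, whereas \cite{GR} gives $\mathcal O(L^{-2/3})$ for each fixed $\varepsilon>0$. The next theorem uses the particular form of AdamW to treat long training runs and deterministic data.

\begin{theorem}\label{thm:adam}
Let Assumptions \ref{as:init}--\ref{as:data} hold. Train by \eqref{eq:adamw} with $w=\theta_0\in[-1/\lambda,1/\lambda]^p$, $\varepsilon\ge0$ and $\eta_\tau\in[0,1/\lambda]$.
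\begin{enumerate}
\item[(i)] Suppose that, for all $t,\tau,w$, each coordinate of $g_{t,\tau}(w)$ has a density bounded by $\rho$ given $\cF_\tau$. Then
\[
\max_{\tau\le T}\E[\cE_\tau+\Delta_\tau]\le C\exp\Big(C\rho\sum_{\tau<T}\eta_\tau\Big)\rate ,
\]
where $C$ is independent of $\varepsilon,\rho,T,N,B$ and the step sizes.
\item[(ii)] Let the batches be deterministic and $\zeta_\tau=0$. Suppose that for some $M,\gamma>0$,
\begin{equation}\label{eq:smallball}
\int_0^1\pi\Big(\min_{i\le p}|g_{t,0}(w)_i|<s\Big)\,dt\le Ms^\gamma,\qquad 0<s\le1 .
\end{equation}
Then $\max_{\tau\le T}\E[\cE_\tau+\Delta_\tau]\le C\rate^{\,\alpha}$ with $\alpha=\prod_{j=1}^T\frac{\gamma}{j+\gamma}$. Given $M$ and $\gamma$, the constant $C$ is independent of $\varepsilon,N,B$.
\end{enumerate}
For the head \eqref{eq:head}, condition \eqref{eq:smallball} holds if $\pi$ has a bounded density invariant under $O\mapsto-O$ and no coordinate of $G(\cdot,Z_{0,0})$ vanishes identically.
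\end{theorem}

Independent dithers uniform on $[-\sigma,\sigma]^p$ give $\rho=1/(2\sigma)$ in (i). Part (ii) places no non-degeneracy condition on any batch after the first.

Finally, we show what can happen when a coordinate of the first gradient does vanish. Write $\sigma_\kappa(u)=u/(|u|+\kappa)$, with $\sigma_0=\sgn$ and $\sigma_\infty=0$. Let $S$ be the sum of two independent uniform variables on $[-1,1]$, and set $f_\kappa(u)=\frac12\E[S\,\sigma_{3\kappa}(Su)]$.

\begin{theorem}\label{thm:arcsine}
Take the head \eqref{eq:head} with $d=2$, $k=1$ and i.i.d.\ initial entries uniform on $[-1,1]$. Perform one AdamW step, with $\lambda=1$, step size $\eta\in(0,1)$ and no dither, for $\varphi(x)=|x|^2/2$ on the single token $y=(1,0)$ with target $c=(0,-1)$. The trained transformer acts on one-token inputs by a matrix $J$. If $L\to\infty$, $\varepsilon\to0$ and $\varepsilon\sqrt{LH}\to\kappa\in[0,\infty]$, then
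\[
\log\det J\ \longrightarrow\ -\eta(1-\eta)\left(\frac56+\int_0^1f_\kappa(W_t)\,dt\right)\qquad\text{in law},
\]
where $W$ is a standard Brownian motion. The same quantity for the mean ODE tends to $-\frac56\eta(1-\eta)$. The two limits agree if $\kappa=\infty$, and the first is non-constant if $\kappa<\infty$. For $\kappa=0$ it equals $-\eta(1-\eta)(\frac12+\frac23\mathsf A)$, where $\mathsf A$ has the arcsine law on $[0,1]$.
\end{theorem}

\subsection{Sketch Proof}
The proof alternates between two estimates. The first says that close parameters give close networks: $\E\cE_\tau\le C(\rate+\E\Delta_\tau)$. It uses no continuity of the optimiser or of $t\mapsto\nu_{t,\tau}$, because an integration by parts in depth moves the derivative onto the hidden states (Lemma \ref{lem:stability}).

The second says that close networks give close updates: $\E\Delta_\tau\le C\sum_{j<\tau}\E[\cE_j+\Delta_j]$. Its pathwise version is false. In case (a), however, the whole training history of a head is one function of its label and of the vectors $Z_{t,0},\dots,Z_{t,\tau-1}$. This function is tame, so Lemma \ref{lem:osc} applies to all steps at once, and we never multiply singular Lipschitz constants. The vectors $Z_{t,j}$ have bounded conditional densities, because the batch can be recovered from the state and the adjoint at any one depth (Lemma \ref{lem:density}).

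It remains to rule out that the error is largest just when $Z_{t,j}$ lies near a discontinuity. This is where uniformity over inputs enters. Since $\cE_j$ is a supremum over all inputs, it is determined before the batch $\xi_j$ is drawn. We may therefore use it as the radius in Lemma \ref{lem:osc} and then average over the batch, with no loss in the rate (Lemma \ref{lem:predictable}). For Borel optimisers, approximation in $L^1$ replaces Lemma \ref{lem:osc}. Case (b) follows the same argument with gradients in place of the vectors $Z_{t,j}$.

\section{Conclusion and Future Work}
Under non-degenerate training noise, the large-depth limit needs no continuity of the optimiser, and tame optimisers converge in mean as fast as gradient descent. Without such noise, Adam can amplify fluctuations of the initialisation into a random limit.

The constant in Theorem \ref{thm:tame} is not explicit. It depends on $T$ and $d$, and in case (a) on the training length $N$. Our results do not cover non-smooth blocks, trained embeddings, or operations that couple all layers, such as global norm clipping. We also do not know whether the bound of Theorem \ref{thm:adam}(i) follows from Assumption \ref{as:noise}(a) alone. The obstacle is that the gradient noise degenerates when a row of a weight matrix approaches zero.

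\appendix

\section{Background Material}\label{app:background}
Constants denoted by $C$ may change from line to line. They never depend on $L$, $H$ or the test length $n$.

The \emph{tame sets} are the sets definable in $\R_{\mathrm{an,exp}}$. They are generated by the semi-algebraic sets, the graph of $\exp$, and the graphs of real-analytic functions restricted to compact boxes in their domains, using finite unions, complements, products and coordinate projections. A map is tame if its graph is. We use the following facts \cite[Sections 2 and 4]{DM}.
\begin{enumerate}
\item[(T1)] A set defined from tame sets by logical connectives and quantifiers over real variables is tame. In particular, boundaries, compositions and suprema are tame. Tame sets and maps are Borel.
\item[(T2)] The boundary of a tame subset of $\R^m$ has Lebesgue measure zero.
\item[(T3)] If $Y\subseteq\R^l\times\R^m$ is tame, the number of connected components of $\{z:(\sigma,z)\in Y\}$ is bounded uniformly in $\sigma$.
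\end{enumerate}

\section{Well-Posedness and A Priori Bounds}

\begin{proof}[Proof of Lemma \ref{lem:regular}]
The quotient in \eqref{eq:head} is a convex combination of tokens, which gives (i). Extend the scores $s_j=\beta\,Qx^i\cdot Kx^j$ as polynomials to complex arguments. For sufficiently small $\varrho_R$, independent of $n$, all scores satisfy $|\operatorname{Im}s_j|\le1$. Hence
\[
\operatorname{Re}\sum_{j\in S_i}e^{s_j}\ge\frac12\sum_{j\in S_i}|e^{s_j}| .
\]
The quotient is therefore holomorphic and bounded by $2\|\bm x\|_\infty$, which gives (ii). The derivative bounds follow from Cauchy's estimates on polydiscs spanned by the directions of differentiation.
\end{proof}

\begin{lemma}\label{lem:bounds}
Under Assumptions \ref{as:init}--\ref{as:data}, equations \eqref{eq:ode} and \eqref{eq:trainlimit} have a unique solution. For $\tau\le T$, the following hold.
\begin{enumerate}
\item[(i)] The parameters of both models are bounded by a constant $R_\theta$ depending only on $F,\varphi,R_0$ and the optimiser.
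\item[(ii)] In both models, the gradients, the states in $\|\cdot\|_\infty$ and the adjoints in $\|\cdot\|_1$ are bounded by $C$. The map $t\mapsto(X_{t,\tau},a_{t,\tau})$ is $C$-Lipschitz.
\item[(iii)] The variables $\cE_\tau$ and $e^h_{t,\tau}$ are $\cF_\tau$-measurable. For $\tau<T$ and $r=\lfloor Lt\rfloor$,
\begin{equation}\label{eq:graderror}
|\bar g^h_{r,\tau}-g_{t,\tau}(w^h_r)|\le C(\cE_\tau+e^h_{t,\tau}).
\end{equation}
\end{enumerate}
Here $C$ depends only on $F,\varphi,R_0,R_\theta$.
\end{lemma}

\begin{proof}
We use induction on $\tau$. Suppose that the parameters at step $\tau$ are bounded, and are jointly measurable in $t$, the labels, and the earlier batches and dithers. This holds for $\tau=0$.

The first vector field in \eqref{eq:ode} is measurable in $t$, locally Lipschitz in the state, and of linear growth. It thus has a unique global solution, bounded by Gr\"onwall's lemma. By Lemma \ref{lem:regular} and duality, the second equation is linear with coefficients bounded for $\|\cdot\|_1$. Its solution is also unique and bounded. The discrete Gr\"onwall lemma gives the same bounds for \eqref{eq:forward} and \eqref{eq:backward}. The Lipschitz bound in $t$ follows from the equations.

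Next,
\[
G(\theta,Z)\cdot\vartheta=\frac1B\sum_b\langle\bm a^b,\partial_\theta F(\bm x^b,\theta)\vartheta\rangle .
\]
So $G$ is bounded and Lipschitz on balls for the norm $|\theta|+\max_b(\|\bm x^b\|_\infty+\|\bm a^b\|_1)$, uniformly in $N$ and $B$. This bounds the gradients and proves \eqref{eq:graderror}. By Definition \ref{def:opt}, the next parameters are bounded.

After truncating the vector fields outside a large ball, the solutions are limits of Picard iterates. They are therefore jointly measurable, and so are the next parameters. Both models are continuous in $(\bm y,\bm c)$ and right-continuous in $t$, so $\cE_\tau$ is a countable supremum. It involves only the parameters at step $\tau$, and is thus $\cF_\tau$-measurable.
\end{proof}

\section{A Stability Estimate Uniform in the Input}

\begin{lemma}\label{lem:stability}
Under Assumptions \ref{as:init}--\ref{as:data}, for every realisation of the batches and dithers,
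\[
\E^1\cE_\tau\le C\big(\rate+\E^1\Delta_\tau\big),
\]
where $C$ depends only on $F,\varphi,R_0,R_\theta$.
\end{lemma}

\begin{proof}
We omit $\tau$. Let $\mathcal H$ be the Sobolev space $W^{s,2}$ on the ball of radius $R_\theta+1$ in $\R^p$, for an integer $s>p/2+1$. By Sobolev embedding, $\theta\mapsto\delta_\theta$ is bounded and Lipschitz with values in the Hilbert space $\mathcal H^*$. Define
\[
M_t=\int_0^t(\bar\nu_u-\nu_u)\,du\in\mathcal H^*,\qquad M^*=\sup_{t\in[0,1]}\|M_t\|_{\mathcal H^*}.
\]

\emph{Step One: a bound on $M^*$.} With the batches and dithers fixed, $\Phi$ and $\nu$ are deterministic. The variables
\[
Y_r^h=\frac1H\int_{r/L}^{(r+1)/L}\big(\delta_{\Phi_u(w_r^h)}-\nu_u\big)\,du
\]
are then independent and centred in $\mathcal H^*$, with norms at most $C/(LH)$. Replacing each $\theta_r^h$ by $\Phi_u(w_r^h)$ and rounding $t$ down to a multiple of $1/L$ gives
\[
M^*\le C\Delta+\frac CL+\max_{l\le L}\Big\|\sum_{r<l}\sum_{h=1}^HY_r^h\Big\|_{\mathcal H^*}.
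\]
By Doob's inequality and orthogonality, the last term has second moment at most $C/(LH)$. Hence $\E^1M^*\le C(\rate+\E^1\Delta)$.

\emph{Step Two: integration by parts.} Let $u\mapsto\psi_u\in\mathcal H$ be bounded by $C$ and $C$-Lipschitz. For $t_1\le t_2$,
\begin{equation}\label{eq:parts}
\left|\int_{t_1}^{t_2}(\bar\nu_u-\nu_u)(\psi_u)\,du\right|
=\left|M_{t_2}(\psi_{t_2})-M_{t_1}(\psi_{t_1})-\int_{t_1}^{t_2}M_u(\dot\psi_u)\,du\right|\le3CM^* .
\end{equation}
By Lemmas \ref{lem:regular} and \ref{lem:bounds}, this applies to
\[
\psi_u(\theta)=\langle\bm v,F(X_u,\theta)\rangle,\quad\|\bm v\|_1\le1,
\qquad\text{and}\qquad
\psi_u(\theta)=\langle a_u,\partial_{\bm x}F(X_u,\theta)\bm v\rangle,\quad\|\bm v\|_\infty\le1,
\]
with one constant for all $n,\bm y,\bm c,\bm v$.

\emph{Step Three: Gr\"onwall's lemma.} Up to a remainder of norm at most $C/L$, the difference $\bar X_t-X_t$ equals
\[
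\int_0^t\!\!\int\big(F(\bar X_u,\theta)-F(X_u,\theta)\big)\,d\bar\nu_u(\theta)\,du+\int_0^t\!\!\int F(X_u,\theta)\,d(\bar\nu_u-\nu_u)(\theta)\,du .
\]
The first term is bounded by $C\int_0^t\|\bar X_u-X_u\|_\infty\,du$. The second is bounded by $CM^*$, by \eqref{eq:parts} and duality. Thus $\sup_t\|\bar X_t-X_t\|_\infty\le C(M^*+1/L)$.

Assumption \ref{as:loss} gives the same bound for $\|\bar a_1-a_1\|_1$. Decomposing the adjoint equation in the same way, with the second choice of $\psi$, yields
\[
\|\bar a_t-a_t\|_1\le C(M^*+1/L)+C\int_t^1\|\bar a_u-a_u\|_1\,du .
\]
Since $M^*$ does not depend on $n,\bm y,\bm c$, we obtain $\cE\le C(M^*+1/L)$. Step One completes the proof.
\end{proof}

\section{Propagation of Densities}

\begin{lemma}\label{lem:density}
Under Assumptions \ref{as:init}--\ref{as:data} and \ref{as:noise}(a), there are $\rho_1$ and $L_0$, depending only on $F,\varphi,R_0,R_\theta,\rho,N,B$, with the following property. For all $t\in[0,1)$ and $\tau<T$, the law of $Z_{t,\tau}$ given $\cF_\tau$ has a density bounded by $\rho_1$. If $L\ge L_0$, so does that of $\bar Z_{t,\tau}$.
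\end{lemma}

\begin{proof}
Given $\cF_\tau$, the parameters are fixed. Then $Z_{t,\tau}$ is a function $Z(\xi)$ of the batch, and both $\xi$ and $Z(\xi)$ lie in $\R^m$ with $m=2BNd$. We claim that
\begin{equation}\label{eq:inverse}
|\xi-\xi'|\le C|Z(\xi)-Z(\xi')| .
\end{equation}
Let $\mathsf x_u$ and $\mathsf a_u$ be the differences between the states and between the adjoints for two batches. By Lemmas \ref{lem:regular} and \ref{lem:bounds}, there is $\Lambda$ such that
\[
|\dot{\mathsf x}_u|\le\Lambda|\mathsf x_u|,\qquad|\dot{\mathsf a}_u|\le\Lambda(|\mathsf x_u|+|\mathsf a_u|).
\]
Gr\"onwall's lemma, applied in both directions from $t$, gives $\sup_u(|\mathsf x_u|+|\mathsf a_u|)\le C(|\mathsf x_t|+|\mathsf a_t|)$. Since $\bm y=X_0$ and $\bm c=\nabla\varphi(X_1)-a_1$, this proves \eqref{eq:inverse}.

For the finite model, the corresponding inequalities are
\[
|\mathsf x_{l+1}-\mathsf x_l|\le\frac\Lambda L|\mathsf x_l|,\qquad|\mathsf a_{l+1}-\mathsf a_l|\le\frac\Lambda L(|\mathsf x_l|+|\mathsf a_{l+1}|).
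\]
Let $L\ge L_0=2\Lambda$ and $r=\lfloor Lt\rfloor$. The first inequality gives $\max_l|\mathsf x_l|\le e^{2\Lambda}|\mathsf x_r|$. The second gives
\[
|\mathsf a_{l+1}|\le\Big(1+\frac{2\Lambda}L\Big)\Big(|\mathsf a_l|+\frac\Lambda L|\mathsf x_l|\Big),
\]
so $|\mathsf a_L|\le C(|\mathsf x_r|+|\mathsf a_{r+1}|)$. Hence \eqref{eq:inverse} also holds for $\bar Z_{t,\tau}$.

By \eqref{eq:inverse}, the inverse map is $C$-Lipschitz on its domain. The preimage of a Borel set $Y$ therefore has Lebesgue measure at most $C^m\operatorname{Leb}(Y)$. Take $\rho_1=\rho C^m$.
\end{proof}

\section{Averaged Lipschitz Estimates}

\begin{proof}[Proof of Lemma \ref{lem:osc}]
By (T1), $\osc_\delta f(\sigma,z)$ is Borel in $(\delta,\sigma,z)$. It suffices to treat real-valued $f$ with $|f|\le R$, and $0<\delta\le1$. Let $Y_{\sigma,u}\subseteq\cQ$ be the boundary of $\{z\in\cQ:f(\sigma,z)>u\}$. If $u$ lies strictly between $f(\sigma,z)$ and $f(\sigma,z')$, the segment from $z$ to $z'$ meets $Y_{\sigma,u}$. Thus
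\[
\osc_\delta f(\sigma,z)\le\int_{-R}^R\mathbf 1\{\operatorname{dist}(z,Y_{\sigma,u})\le\delta\}\,du .
\]
It remains to show that the $\delta$-neighbourhood of $Y=Y_{\sigma,u}$ has volume at most $C\delta$, uniformly in $(\sigma,u)$. We give the classical counting argument; compare \cite{YC}.

By (T1) and (T3), there is $K_0$ such that $Y\cap\Pi$ has at most $K_0$ connected components, for all $\sigma,u$ and all affine subspaces $\Pi$ parallel to a coordinate subspace, including $\R^m$ itself. By (T2), we can translate a cubic grid of mesh $\delta$ so that no vertex lies in $Y$.

For each closed grid cube that meets $Y$, choose a face $\Gamma$ of least dimension that meets $Y$, allowing the cube itself. Its dimension $j$ is at least one, and $Y$ misses its relative boundary. If $\Pi$ is the affine hull of $\Gamma$, the relative interior of $\Gamma$ therefore contains a whole component of $Y\cap\Pi$. Distinct $j$-faces in $\Pi$ have disjoint relative interiors, so $\Pi$ contains at most $K_0$ chosen $j$-faces.

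At most $C\delta^{j-m}\le C\delta^{1-m}$ grid planes of dimension $j$ meet $\cQ$, and each face belongs to at most $2^m$ cubes. So at most $C\delta^{1-m}$ cubes meet $Y$. Their threefold enlargements cover the $\delta$-neighbourhood of $Y$ and have total volume at most $C\delta$.
\end{proof}

The next lemma replaces the Lipschitz estimate for the optimiser. The perturbation $\bar u_j-u_j$ may depend on $u_j$ in any way. Only a bound on its size has to be known in advance.

\begin{lemma}\label{lem:predictable}
Let $\cQ$ be a compact cube and $\Psi:\cW\times\cQ^\tau\to\R^p$ a bounded Borel map. Let $w$ be $\cF_0$-measurable with law $\pi$. For $j<\tau$, let $u_j,\bar u_j$ be $\cF_{j+1}$-measurable with values in $\cQ$. Suppose that the law of $u_j$ given $\cF_j$ has a density bounded by $\rho_1$, and that $|\bar u_j-u_j|\le D_j$ with $D_j$ being $\cF_j$-measurable.
\begin{enumerate}
\item[(i)] If $\Psi$ is tame, there is $C=C(\Psi,\rho_1)$ such that
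\[
\E|\Psi(w,\bar u)-\Psi(w,u)|\le C\sum_{j<\tau}\E D_j .
\]
\item[(ii)] If the $\bar u_j$ satisfy the same density bound, then for each $\kappa>0$ there is $C_\kappa=C_\kappa(\Psi,\rho_1,\pi)$ such that
\[
\E|\Psi(w,\bar u)-\Psi(w,u)|\le\kappa+C_\kappa\sum_{j<\tau}\E D_j .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
By successive conditioning, the law of $(u_j,\dots,u_{\tau-1})$ given $\cF_j$ has a density bounded by $\rho_1^{\tau-j}$.

(i) Change one argument at a time:
\[
\Psi(w,\bar u)-\Psi(w,u)=\sum_{j<\tau}\big[\Psi(w,\bar u_{<j},\bar u_j,u_{>j})-\Psi(w,\bar u_{<j},u_j,u_{>j})\big].
\]
Let $\osc^{(j)}$ denote oscillation in the argument with index $j$, with all others treated as parameters. The summand with index $j$ has norm at most $\osc^{(j)}_{D_j}\Psi(w,\bar u_{<j},u_j,u_{>j})$. The variables $w,\bar u_{<j},D_j$ are $\cF_j$-measurable. The conditional expectation of this bound given $\cF_j$ is therefore at most
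\[
\rho_1^{\tau-j}\int_{\cQ^{\tau-j-1}}\int_\cQ\osc^{(j)}_{D_j}\Psi(w,\bar u_{<j},z_j,z_{>j})\,dz_j\,dz_{>j}\le CD_j ,
\]
by Lemma \ref{lem:osc}. Take expectations and sum over $j$.

(ii) Let $\mu$ be the product of $\pi$ and Lebesgue measure on $\cQ^\tau$. The laws of $(w,u)$ and $(w,\bar u)$ are both bounded by $\rho_1^\tau\mu$. Since $\mu$ is a finite Borel measure, there is a Lipschitz map $\widetilde\Psi$ with $\|\Psi-\widetilde\Psi\|_{L^1(\mu)}\le\kappa/(2\rho_1^\tau)$. The triangle inequality gives the claim with $C_\kappa=\operatorname{Lip}(\widetilde\Psi)$.
\end{proof}

\section{Proof of Theorems \ref{thm:borel} and \ref{thm:tame}}
Fix $t\in[0,1)$ and $h$, and write $r=\lfloor Lt\rfloor$ and $w=w_r^h$.

In case (a), set $u_j=Z_{t,j}$ and $\bar u_j=\bar Z_{t,j}$. By Lemma \ref{lem:bounds} these lie in a fixed cube $\cQ$. Define maps on $\cW\times\cQ^\tau$ recursively by
\[
\Psi_\tau(w,z_{<\tau})=A_\tau\Big(w,\big(G(\Psi_j(w,z_{<j}),z_j)\big)_{j<\tau}\Big).
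\]
By induction, each $\Psi_\tau$ is bounded and Borel. The real-analytic map $G$ is thus evaluated only on a compact box, where it is tame. By (T1), $\Psi_\tau$ is tame if the optimiser is. Lemma \ref{lem:density} gives the conditional density bound for $u_j$, and also for $\bar u_j$ when $L\ge L_0$.

In case (b), set $u_j=g_{t,j}(w)$, $\bar u_j=\bar g^h_{r,j}$ and $\Psi_\tau=A_\tau$. The gradients lie in a cube $\cQ\subset\R^p$ that does not depend on $N$ or $B$. Each is the sum of $\zeta_j$ and a variable determined by $\cF_j$ and $\xi_j$. Hence each has a density bounded by $\rho$ given $\cF_j$.

In both cases, \eqref{eq:train}, \eqref{eq:trainlimit} and Lemma \ref{lem:bounds} give
\begin{equation}\label{eq:representation}
e^h_{t,\tau}=|\Psi_\tau(w,\bar u)-\Psi_\tau(w,u)|,\qquad|\bar u_j-u_j|\le D_j:=C(\cE_j+e^h_{t,j}),
\end{equation}
and $D_j$ is $\cF_j$-measurable. Let $b_\tau=\E[\cE_\tau+\Delta_\tau]$. Since $\Delta_0=0$, Lemma \ref{lem:stability} gives $b_0\le C\rate$.

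\medskip\noindent\emph{Borel optimisers.}
Apply Lemma \ref{lem:predictable}(ii) to \eqref{eq:representation}, average over $t$ and $h$, and use Lemma \ref{lem:stability}. For $L\ge L_0$ and every $\kappa>0$,
\[
b_\tau\le C\rate+C\kappa+CC_\kappa\sum_{j<\tau}b_j .
\]
If $\sup_Hb_j\to0$ for all $j<\tau$, it follows that $\limsup_L\sup_Hb_\tau\le C\kappa$. Since $\kappa$ is arbitrary, induction proves Theorem \ref{thm:borel}.

\medskip\noindent\emph{Tame optimisers.}
Using Lemma \ref{lem:predictable}(i) instead gives, for all $L$ and $H$,
\[
b_\tau\le C\rate+C\sum_{j<\tau}b_j .
\]
Induction yields $b_\tau\le C\rate$. None of the constants used here depends on $\pi$, and in case (b) none depends on $N$ or $B$.

\medskip\noindent\emph{Almost sure convergence.}
Now let $\osc_\delta$ denote oscillation in all arguments except the label, and set
\[
\Omega_\tau(\delta)=\int_0^1\E^1\big[\osc_\delta\Psi_\tau(w,u)\big]\,dt .
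\]
This quantity involves only $\pi$ and the mean ODE, so it does not depend on $L$, $H$ or $h$. It is non-decreasing in $\delta$. Lemma \ref{lem:osc} on $\cQ^\tau$ and the density bound give $\E\Omega_\tau(\delta)\le C\delta$. Hence $\Omega_\tau(\delta)\to0$ almost surely as $\delta\to0$.

Distinguishing whether $\sum_jD_j\le\delta$ in \eqref{eq:representation}, we find
\[
e^h_{t,\tau}\le\osc_\delta\Psi_\tau(w,u)+\frac C\delta\sum_{j<\tau}D_j .
\]
Together with Lemma \ref{lem:stability}, this gives
\[
\E^1[\cE_\tau+\Delta_\tau]\le C\rate+C\Omega_\tau(\delta)+\frac C\delta\sum_{j<\tau}\E^1[\cE_j+\Delta_j].
\]
Letting $L\to\infty$ and then $\delta\to0$, inductively in $\tau$, completes the proof of Theorem \ref{thm:tame}.\qed

\section{Proof of Theorem \ref{thm:adam}}
Consider the history $g=(g_0,\dots,g_\tau)$ of one coordinate, and write $[g]=\sqrt{\hat v_\tau(g)}$. This is a weighted Euclidean norm. Its weights sum to one, and the weight of $g_j^2$ lies between $(1-\beta_2)\beta_2^{\tau-j}$ and $\beta_2^{\tau-j}$. By Jensen's inequality and $\beta_1\le\beta_2$,
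\[
\hat m_\tau(g)^2\le\sum_{j\le\tau}\beta_2^{\tau-j}g_j^2\le c_\beta^2[g]^2,\qquad c_\beta=(1-\beta_2)^{-1/2}.
\]
For $g\ne0$ we also have the identity
\[
U_\tau(g)-U_\tau(g')=\frac{\hat m_\tau(g-g')+U_\tau(g')([g']-[g])}{[g]+\varepsilon}.
\]
Consequently, for every $\varepsilon\ge0$,
\begin{equation}\label{eq:U}
|U_\tau|\le c_\beta,\qquad|U_\tau(g)-U_\tau(g')|\le2c_\beta\frac{[g-g']}{[g]} .
\end{equation}
As in \cite{GR}, the first bound and weight decay keep every parameter coordinate in $[-c_\beta/\lambda,c_\beta/\lambda]$. The constants of Lemmas \ref{lem:bounds} and \ref{lem:stability} are therefore independent of $T$ and $\varepsilon$.

Fix $t$, $h$ and a coordinate. Let $g$ and $\bar g$ be its histories in the mean ODE and in the transformer. By \eqref{eq:graderror}, $|\bar g_j-g_j|\le D_j:=C(\cE_j+e^h_{t,j})$.

\medskip\noindent\emph{Part (i).}
Let $\tilde g=(\bar g_0,\dots,\bar g_{\tau-1},g_\tau)$. As a function of its last argument, $U_\tau$ belongs to the family
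\[
z\mapsto\frac{\sigma_1+\sigma_2z}{\sqrt{\sigma_3+\sigma_4z^2}+\sigma_5},\qquad\sigma_3,\sigma_4,\sigma_5\ge0,
\]
clipped to $[-c_\beta,c_\beta]$ and set to zero where the denominator vanishes. This family is bounded and tame, and does not depend on $\tau$. Conditioning on $\cF_\tau$ and applying Lemma \ref{lem:osc} gives
\[
\E|U_\tau(\bar g)-U_\tau(\tilde g)|\le C\rho\,\E D_\tau .
\]
If $\tau=0$, then $\tilde g=g$. Otherwise \eqref{eq:U} gives
\[
|U_\tau(\tilde g)-U_\tau(g)|\le\frac{C}{|(g_{\tau-1},g_\tau)|}\sum_{j<\tau}\beta_2^{(\tau-j)/2}D_j .
\]
The sum is $\cF_{\tau-1}$-measurable. Given $\cF_{\tau-1}$, the planar vector $(g_{\tau-1},g_\tau)$ has a density bounded by $\rho^2$. Splitting the plane at radius $1/\rho$ shows that its inverse norm has conditional mean at most $C\rho$.

Sum over coordinates and average over $t$ and $h$. Since $0\le1-\eta_\tau\lambda\le1$,
\[
\E\Delta_{\tau+1}\le\E\Delta_\tau+C\rho\,\eta_\tau\sum_{j\le\tau}\beta_2^{(\tau-j)/2}\,\E[\cE_j+\Delta_j].
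\]
By Lemma \ref{lem:stability}, the sequence $b_\tau=\rate+\max_{j\le\tau}\E\Delta_j$ satisfies $b_{\tau+1}\le(1+C\rho\eta_\tau)b_\tau$. Since $b_0=\rate$, one more application of that lemma proves (i).

\medskip\noindent\emph{Part (ii).}
Let $0<s\le1$, and suppose that every coordinate of $g_{t,0}(w^h_{\lfloor Lt\rfloor})$ has absolute value at least $s$. The second-moment accumulator retains this gradient, so $[g]\ge s/C$ at all steps up to $T$. By \eqref{eq:U},
\[
e^h_{t,\tau+1}\le e^h_{t,\tau}+\frac Cs\max_{j\le\tau}(\cE_j+e^h_{t,j}),
\qquad\text{and hence}\qquad e^h_{t,\tau}\le Cs^{-\tau}\sum_{j<\tau}\cE_j .
\]
For the other heads, use boundedness and \eqref{eq:smallball}. With $b_\tau=\E[\cE_\tau+\Delta_\tau]$, Lemma \ref{lem:stability} gives
\[
b_\tau\le C\Big(\rate+Ms^\gamma+s^{-\tau}\sum_{j<\tau}b_j\Big).
\]
Let $\alpha_0=1$ and $\alpha_\tau=\alpha_{\tau-1}\gamma/(\tau+\gamma)$. The choice $s=(\rate/2)^{\alpha_{\tau-1}/(\tau+\gamma)}$ proves $b_\tau\le C\rate^{\,\alpha_\tau}$ by induction.

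\medskip\noindent\emph{The sufficient condition for \eqref{eq:smallball}.}
Both $F$ and $\mathcal K$ are odd in $O$, so the vector fields in \eqref{eq:ode} vanish at step zero. Thus $Z_{t,0}=Z_{0,0}$, and each coordinate of $g_{t,0}$ is a non-zero real-analytic function $f$ that does not depend on $t$. Its zero set $Y$ in $[-1/\lambda,1/\lambda]^p$ is tame and has measure zero. If $Y$ is empty, $|f|$ is bounded below. Otherwise the \L ojasiewicz inequality \cite[Theorem 6.4]{BM} gives $|f|\ge c_1\operatorname{dist}(\cdot,Y)^{c_2}$ on this cube, for some $c_1,c_2>0$. Lemma \ref{lem:osc}, applied to $\mathbf 1_Y$, then bounds the volume of $\{|f|<s\}$ by $Cs^{1/c_2}$. A union bound over the coordinates proves \eqref{eq:smallball}.\qed

\section{Sharpness and the Random Limit}
Let $k=1$, and write $O=o^T$ and $V=v^T$. On a single token, \eqref{eq:head} reduces to $F(x,\theta)=(v\cdot x)\,o$. For $N=B=1$, the first AdamW step maps a head in layer $r$ to
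\begin{equation}\label{eq:onestep}
o'=(1-\eta\lambda)o-\eta\,\sigma_\varepsilon\big((v\cdot x_r)\,a_{r+1}\big),\qquad
v'=(1-\eta\lambda)v-\eta\,\sigma_\varepsilon\big((o\cdot a_{r+1})\,x_r\big),
\end{equation}
where $\sigma_\varepsilon$ acts coordinatewise.

\subsection{Proof of Proposition \ref{prop:lower}}
Take $d=k=N=B=T=1$, $\varphi(x)=x^2/2$, $\lambda=1/2$, $\eta=1$ and $\varepsilon=0$. Let the initial entries be i.i.d.\ uniform on $[1,2]$, and let $(y,c)$ be uniform on $[1,2]\times[0,2e^4]$. At initialisation the transformer multiplies its input by
\[
P=\prod_{r<L}\Big(1+\frac{u_r}L\Big)\in[1,e^4],\qquad u_r=\frac1H\sum_ho_r^hv_r^h\in[1,4].
\]
The mean ODE multiplies it by $e^\mu$, where $\mu=9/4$.

All states and weights are positive. So every gradient in \eqref{eq:onestep} has the sign of $Py-c$, and the corresponding gradients in the mean ODE have the sign of $e^\mu y-c$. Suppose that $c$ lies strictly between $Py$ and $e^\mu y$. In one model, all weights $o',v'$ then lie in $[3/2,2]$, and the output on input $1$ is at least $13/4$. In the other they lie in $[-1/2,0]$, and that output is at most $e^{1/4}$. Hence $\cE_1\ge1$ on this event. Since $y,P,e^\mu\ge1$,
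\[
\mathbb P(\cE_1\ge1)\ge\frac{\E|P-e^\mu|}{2e^4}\ge\frac{I}{2e^4},\qquad I=\E|\log P-\mu| .
\]
Jensen's inequality and $x-\log(1+x)\ge x^2/(2+2x)$ give
\[
I\ge\mu-L\log(1+\mu/L)\ge\frac{\mu^2}{2(L+\mu)}\ge\frac1{2L}.
\]
Next, let $\bar u=L^{-1}\sum_ru_r$, so that $|\log P-\bar u|\le8/L$. The variable $Y=\bar u-\mu$ is an average of $LH$ bounded, centred, non-constant i.i.d.\ variables. H\"older's inequality gives
\[
\E|Y|\ge\frac{(\E Y^2)^{3/2}}{(\E Y^4)^{1/2}}\ge\frac{c_1}{\sqrt{LH}}
\]
for some $c_1>0$. Therefore $c_1(LH)^{-1/2}\le I+8/L\le17I$. The two lower bounds on $I$ prove the claim.\qed

For fixed $L,H$, the updates \eqref{eq:onestep} in this example converge almost surely as $\varepsilon\downarrow0$ to those for $\varepsilon=0$, in both models. Thus the same lower bound applies to any estimate that is uniform over $\varepsilon>0$.

\subsection{Proof of Theorem \ref{thm:arcsine}}
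At step zero the mean ODE has $X_t=y=(1,0)$ and $a_t=y-c=(1,1)$. By Lemma \ref{lem:stability} and boundedness,
\begin{equation}\label{eq:initial}
\max_r\big(|x_r-y|+|a_{r+1}-(1,1)|\big)\to0\qquad\text{in }L^2 .
\end{equation}

\emph{Step One: the vanishing coordinate.} Define
\[
\mathsf b_r=\frac3{\sqrt{LH}}\sum_{l<r}\sum_{h=1}^H(o_l^h)_2\,(v_l^h)_1 .
\]
The products in this sum are i.i.d.\ with mean zero and variance $1/9$. By Donsker's theorem, $(\mathsf b_{\lfloor Lt\rfloor})_{t\in[0,1]}$ converges in law to $W$. Moreover,
\[
3\sqrt{LH}\,(x_r)_2-\mathsf b_r=\frac3{\sqrt{LH}}\sum_{l<r}\sum_{h=1}^H(o_l^h)_2\;v_l^h\cdot(x_l-y).
\]
The terms on the right are orthogonal, because $x_l$ depends only on earlier layers. The right side thus has second moment at most $\max_l\E|x_l-y|^2$, which tends to zero by \eqref{eq:initial}.

\emph{Step Two: the update of a typical head.} Choose $(r,h)$ uniformly at random, and write $(o,v)=(o_r^h,v_r^h)$ and $S=o_1+o_2$. The variable $\mathsf b_r$ is independent of $(o,v)$. It converges in law to Brownian motion at an independent uniform time, which is almost surely non-zero.

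The map $(\kappa,u)\mapsto\sigma_\kappa(u)$ is bounded and continuous on $[0,\infty]\times(\R\setminus\{0\})$, and
\[
\sigma_\varepsilon\big((o\cdot a_{r+1})(x_r)_2\big)=\sigma_{3\varepsilon\sqrt{LH}}\big((o\cdot a_{r+1})\,3\sqrt{LH}\,(x_r)_2\big).
\]
By \eqref{eq:onestep}, \eqref{eq:initial} and Step One, it follows that $o'\cdot v'-\chi(o,v,\mathsf b_r)\to0$ in $L^1$, where
\[
\chi(o,v,u)=\Big((1-\eta)o-\eta\sgn(v_1)(1,1)\Big)\cdot\Big((1-\eta)v-\eta\big(\sgn S,\ \sigma_{3\kappa}(Su)\big)\Big).
\]
We have $\E|v_1|=1/2$ and $\E|S|=2/3$. Independence and symmetry therefore give
\begin{align*}
\bar\chi(u):=\E\chi(o,v,u)&=-\eta(1-\eta)\Big(\E|v_1|+\E[o_1\sgn S]+\E[o_2\,\sigma_{3\kappa}(Su)]\Big)\\
&=-\eta(1-\eta)\Big(\frac56+f_\kappa(u)\Big).
\end{align*}

\emph{Step Three: the determinant.} The matrix $J$ is the ordered product of the matrices $I+(LH)^{-1}\sum_h(o_r^h)'((v_r^h)')^T$. The weights are bounded, so for large $L$ its determinant is positive and
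\[
\log\det J=\frac1{LH}\sum_{r,h}(o_r^h)'\cdot(v_r^h)'+\mathcal O(1/L).
\]
The variables $\chi(o_r^h,v_r^h,\mathsf b_r)-\bar\chi(\mathsf b_r)$ are bounded and pairwise orthogonal. With Step Two, this shows that $\log\det J-L^{-1}\sum_r\bar\chi(\mathsf b_r)\to0$ in probability. The functional $\omega\mapsto\int_0^1f_\kappa(\omega_t)\,dt$ is continuous, for the uniform norm, at every path whose zero set has measure zero. The continuous mapping theorem gives the stated limit.

In the mean ODE, the gradient with respect to $v_2$ is exactly zero, and the trained law does not depend on $t$. Its log-determinant is $\E[o'\cdot v']$, which tends to $-\frac56\eta(1-\eta)$ by the same computation. This agrees with the transformer's limit when $\kappa=\infty$, since $f_\infty=0$.

For $0<\kappa<\infty$, the function $f_\kappa$ is continuous, odd and positive on $(0,\infty)$. The functional above is then continuous and has opposite signs on the paths $t\mapsto\pm t$. Since Wiener measure has full support, the limit is non-constant.

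Finally, $f_0=\frac13\sgn$, so $\int_0^1f_0(W_t)\,dt=\frac13(2\mathsf A-1)$, where $\mathsf A=\operatorname{Leb}\{t\in[0,1]:W_t>0\}$. By L\'evy's theorem, $\mathsf A$ has the arcsine law.\qed

\end{document}
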